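# A One-Inequality Proof of Informed Truthfulness for Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

Peer prediction pays for unverifiable reports by scoring them against one another. For agents with different signal distributions, Agarwal, Mandal, Parkes, and Shah [2020] introduced the CAHU mechanism and proved that it is $(\varepsilon_1+\varepsilon_2)$-informed truthful, where $\varepsilon_1$ is a clustering error and $\varepsilon_2$ is a learning error. Their proof first establishes the optimality of an ideal mechanism and then bounds the effect of perturbing its scores. We prove the theorem, with the same hypotheses and constants, without either step. The scores that CAHU actually uses are optimal for its own estimates, and this gives a one-line inequality from which both incentive guarantees follow. We show that the constants are sharp. We also show that a sample mean supplies the required estimates, without a latent-variable model or tensor decomposition.

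CCS Concepts: • **Theory of computation** → **Algorithmic mechanism design**

Additional Key Words and Phrases: Peer prediction, correlated agreement, informed truthfulness

## 1 INTRODUCTION

A platform that collects grades, ratings, or labels often cannot check them. A peer prediction mechanism therefore bases each agent's payment on how her reports relate to those of other agents. Such a mechanism is *informed truthful* if no joint misreport pays more than honesty, and if reporting without looking at the task pays strictly less.

The correlated agreement (CA) mechanism of Shnayder et al. [2016] achieves this by rewarding pairs of reports whose signals are positively correlated. In a heterogeneous population, these pairs depend on which two agents are compared. Agarwal et al. [2020] group the agents into clusters and estimate one matrix of correlations for each pair of clusters. Their main theorem (Theorem 3.5 of that paper) says that the resulting mechanism, CAHU, is informed truthful up to the sum of the clustering and learning errors.

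Their proof passes through an ideal mechanism that knows the true correlations. It has two main steps:

- **Optimality.** No strategies and no scoring matrices pay more than honesty pays in the ideal mechanism. This is proved by splitting the payment according to the signs of the true correlations (their Lemmas 3.3 and 3.4).
- **Perturbation.** Honesty pays almost as much in CAHU as in the ideal mechanism. This is proved by a case analysis on whether each true sign agrees with its estimate (the calculation beginning at their Equation (5)).

**Our contributions:** We remove both steps by comparing a deviation with honesty directly. Evaluated against the *estimated* correlations, no deviation gains anything, because CAHU chooses its scores to be optimal for those estimates. The gain is linear in the correlations, so the true gain is at most the error of the estimates. The argument never compares a true sign with an estimated one.

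The whole proof consists of Lemma 3.2 and Theorem 3.3, and it relies on no outside result. The earlier proof is also elementary; the saving is that one inequality does the work of its two main steps. The same inequality covers manipulation of the learned scores (Theorem 3.4).

Section 4, which the main theorem does not need, simplifies the estimation of the cluster correlations. Agarwal et al. make the learning error arbitrarily small using tensor decomposition in the model of Dawid and Skene [1979]. We do so with a sample mean and Hoeffding's inequality, for arbitrary signal distributions.

### 1.1 Related Work

Peer prediction originates with Miller et al. [2005]. Payments built from bonus and penalty tasks are due to Dasgupta and Ghosh [2013]. Shnayder et al. [2016] introduced informed truthfulness and the CA mechanism. The payment formula (2) below and the fact that uninformed strategies earn zero come from their work. The heterogeneous model, CAHU, and the theorem proved here are due to Agarwal et al. [2020].

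Comparison with an ideal benchmark recurs in related analyses. Mandal et al. [2016, proof of Theorem 4] use the same two steps for heterogeneous tasks. Schoenebeck and Yu [2020] give a variational framework that contains CA as its total variation case, and their definition of approximate truthfulness is itself a two-step comparison with a benchmark. Witt et al. [2026] reproduce the proof of Shnayder et al. for exact CA. Kong [2020] obtains exact guarantees with a different, determinant-based mechanism. We know of no earlier proof of the CAHU theorem that avoids the ideal benchmark's optimality.

The idea behind Lemma 3.2 is standard in statistical learning: a maximizer of an estimated objective nearly maximizes the true objective. It underlies the analysis of plug-in rules and empirical risk minimization [Devroye et al. 1996, Chapters 2 and 8]. We claim no novelty for the inequality itself. Our observation is that, once a misreport is viewed as a competing scoring matrix, this inequality gives the incentive theorem directly.

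## 2 MODEL

We use the model of Agarwal et al. [2020]. There is a population $P=[\ell]$ of $\ell\ge2$ agents, and signals lie in $[n]=\{1,\dots,n\}$. The vector of the agents' signals is i.i.d. across tasks. For distinct agents $p,q$, let the $n\times n$ matrix $D_{p,q}$ be the joint distribution of their signals on one task, with marginals $D_p$ and $D_q$. Their *Delta matrix* is

$$\Delta_{p,q}=D_{p,q}-D_pD_q^{\top}. \tag{1}$$

A *strategy* of agent $p$ is a row-stochastic matrix $F^p$. On signal $i$ she reports $r$ with probability $F^p_{ir}$, using independent randomness for each report. The strategy is *uninformed* if all its rows are equal. We write $F=(F^q)_{q\in P}$ for a strategy profile and $\mathbb I$ for the truthful profile, in which each $F^q$ is the identity.

For matrices $A$ and $B$, let $\langle A,B\rangle=\sum_{i,j}A(i,j)B(i,j)$ and $\|A\|_1=\sum_{i,j}|A(i,j)|$. The matrix $\mathrm{Sign}(A)$ equals $1$ where $A$ is positive and $0$ elsewhere.

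### 2.1 Multi-task Peer Prediction

A mechanism is specified by *scoring matrices* $S_{p,q}\in\{0,1\}^{n\times n}$. To pay agent $p$ for a *bonus task* $b$, it selects a peer $q$ who also performed $b$, together with distinct *penalty tasks* $b'$ of $p$ and $b''$ of $q$. These choices are independent of the signals and reports. As in the original model, the task assignment makes $q$ uniform on $P\setminus\{p\}$. Writing $r^p_b$ for the report of $p$ on $b$, the payment is

$$S_{p,q}(r^p_b,r^q_b)-S_{p,q}(r^p_{b'},r^q_{b''}).$$

### 2.2 Expected Payments

If $p$ and $q$ hold signals $i$ and $j$, their expected score is the $(i,j)$ entry of $F^pS_{p,q}(F^q)^\top$. Being an expected score, this entry lies in $[0,1]$. The signal pair has distribution $D_{p,q}$ in the bonus term and $D_pD_q^\top$ in the penalty term. The expected payment per bonus task is therefore

$$u_p(F)=\mathbb E_q\big\langle\Delta_{p,q},\,F^pS_{p,q}(F^q)^\top\big\rangle, \tag{2}$$

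where $\mathbb E_q$ denotes the average over $q\ne p$.

### 2.3 Informed Truthfulness

*Definition 2.1.* A mechanism is *$\varepsilon$-informed truthful* if, for every agent $p$ and every profile $F$, we have $u_p(\mathbb I)\ge u_p(F)-\varepsilon$, and moreover $u_p(\mathbb I)>u_p(F)$ whenever $F^p$ is uninformed.

The strict inequality needs some correlation between an agent and her peers. This is measured by

$$u_p^*=\mathbb E_q\big\langle\Delta_{p,q},\mathrm{Sign}(\Delta_{p,q})\big\rangle, \tag{3}$$

which Agarwal et al. denote by $u_p^*(\mathbb I,\{\mathbb I\}_{q\ne p})$. We use nothing about this number beyond its definition.

### 2.4 Agent Clustering

Let $G_1,\dots,G_K$ partition $P$, and let $G(p)$ be the cluster containing $p$. The *cluster Delta matrix* $\Delta_{G_s,G_t}$ is the average of $\Delta_{p,q}$ over all $p\in G_s$ and $q\in G_t$ with $p\ne q$. A singleton cluster is never paired with itself, and we omit such pairs $(s,t)$ throughout.

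## 3 CORRELATED AGREEMENT FOR HETEROGENEOUS AGENTS

CAHU scores each pair of agents by the signs of the estimate for their clusters.

> **ALGORITHM 1: Mechanism CAHU** [Agarwal et al. 2020]
>
> **Require:** A clustering $G_1,\dots,G_K$, estimates $\overline\Delta_{G_s,G_t}$, and the agents' reports.
>
> 1. Set $S_{p,q}=\mathrm{Sign}(\overline\Delta_{G(p),G(q)})$ for all $p\ne q$.
> 2. Pay each agent for each of her bonus tasks as in Section 2.1.

*Definition 3.1.* The clustering and estimates are *$(\varepsilon_1,\varepsilon_2)$-accurate* if, for all $p\neq q$,

$$\|\Delta_{p,q}-\Delta_{G(p),G(q)}\|_1\le\varepsilon_1\quad\text{and}\quad\|\Delta_{G(p),G(q)}-\overline\Delta_{G(p),G(q)}\|_1\le\varepsilon_2 .$$

### 3.1 Analysis of CAHU

By Equation (2), misreporting only replaces the scoring matrix by another matrix with entries in $[0,1]$. The following lemma bounds what any such replacement can gain. We will apply it with $A$ the true Delta matrix and $B$ its estimate.

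**Lemma 3.2.** *Let $A,B\in\mathbb R^{n\times n}$ and $S=\mathrm{Sign}(B)$. Every $T\in[0,1]^{n\times n}$ satisfies*

$$\langle A,T-S\rangle\;\le\;\langle A-B,T-S\rangle\;\le\;\|A-B\|_1 .$$

*Proof.* The entries of $T-S$ lie in $[-1,0]$ where $B>0$, and in $[0,1]$ where $B\le0$. Hence $\langle B,T-S\rangle\le0$, which is the first inequality. The entries have absolute value at most $1$, which gives the second. □

We can now prove the main theorem.

**Theorem 3.3** (Agarwal et al. [2020], Theorem 3.5). *Suppose that the clustering and estimates are $(\varepsilon_1,\varepsilon_2)$-accurate. Under CAHU, for every agent $p$ and every profile $F$:*

1. *$u_p(\mathbb I)\ge u_p(F)-\varepsilon_1-\varepsilon_2$.*
2. *If $u_p^*>\varepsilon_1+\varepsilon_2$ and $F^p$ is uninformed, then $u_p(\mathbb I)>u_p(F)$.*

*In particular, CAHU is $(\varepsilon_1+\varepsilon_2)$-informed truthful whenever $\min_p u_p^*>\varepsilon_1+\varepsilon_2$.*

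*Proof.* By the triangle inequality, $\|\Delta_{p,q}-\overline\Delta_{G(p),G(q)}\|_1\le\varepsilon_1+\varepsilon_2$. Apply Lemma 3.2 to these two matrices and average over $q$. For any matrices $T_q\in[0,1]^{n\times n}$, this gives

$$\mathbb E_q\langle\Delta_{p,q},T_q\rangle\le u_p(\mathbb I)+\varepsilon_1+\varepsilon_2. \tag{4}$$

Taking $T_q=F^pS_{p,q}(F^q)^\top$ proves part 1.

For part 2, taking $T_q=\mathrm{Sign}(\Delta_{p,q})$ gives $u_p(\mathbb I)\ge u_p^*-\varepsilon_1-\varepsilon_2>0$. An uninformed report is independent of the peer's report even on a shared task. The bonus and penalty terms then have the same distribution, so $u_p(F)=0$. □

This completes the proof of the main theorem. The rest of the section records what else the argument gives.

When the estimates are learned from reports, agents who misreport may also change the scoring matrices. Let $\hat u_p(F)$ denote the payment (2) under arbitrary scoring matrices $\widehat S_{p,q}\in\{0,1\}^{n\times n}$. The next statement corresponds to Theorem 3.6 of Agarwal et al.

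**Theorem 3.4.** *Both parts of Theorem 3.3 hold with $\hat u_p(F)$ in place of $u_p(F)$.*

*Proof.* For part 1, take $T_q=F^p\widehat S_{p,q}(F^q)^\top$ in (4). For part 2, the argument that an uninformed agent earns zero applies to any scoring matrices. □

The short proof loses nothing in the constants.

*Example 3.5.* Take two agents in singleton clusters, so that $\varepsilon_1=0$, and let $n=4$. For $0<\beta\le\alpha\le1/16$ and $\eta>0$, put

$$J=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad \Delta=\begin{bmatrix}\alpha J&0\\0&\beta J\end{bmatrix},\qquad \overline\Delta=\begin{bmatrix}\alpha J&0\\0&-\eta J\end{bmatrix}.$$

Adding $1/16$ to each entry of $\Delta$ gives a joint distribution with uniform marginals and Delta matrix $\Delta$. With $\overline\Delta$ as the estimate,

$$\varepsilon_2=4\beta+4\eta,\qquad u_p(\mathbb I)=2\alpha-2\beta,\qquad u_p^*=2\alpha+2\beta .$$

If $p$ alone swaps signals $3$ and $4$, she earns $2\alpha+2\beta$, a gain of $\varepsilon_2-4\eta$. When $\alpha>\beta+2\eta$, this happens even though $u_p^*>\varepsilon_2$. When $\alpha=\beta$, honesty earns zero although $u_p^*=\varepsilon_2-4\eta$. Letting $\eta\to0$ shows that $\varepsilon_1+\varepsilon_2$ cannot be multiplied by a constant below $1$ in either part of Theorem 3.3.

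Part 2 of Theorem 3.6 of Agarwal et al. is stated with the threshold $\varepsilon_1$. The case $\alpha=\beta$ shows that it must be read with $\varepsilon_2$ sufficiently small, and in that reading it follows from Theorem 3.4.

*Remark 3.6.* Our proof of part 1 also applies where the perturbation step of the earlier proof is false. Let $\mathcal T\subseteq[0,1]^{n\times n}$ be closed under $T\mapsto F^pT(F^q)^\top$ for all strategies, and choose each score to maximize $\langle\overline\Delta_{G(p),G(q)},\cdot\rangle$ over $\mathcal T$. Both inequalities of Lemma 3.2 then hold for $T\in\mathcal T$, so part 1 holds too. Yet honesty may pay far less than $u_p^*$, even with exact estimates. For instance, take $\mathcal T=\{xy^\top:x,y\in[0,1]^2\}$ and $\Delta=\alpha J$ with $0<\alpha\le1/4$. Then honesty pays $\alpha$, while $u_p^*=2\alpha$.

## 4 LEARNING THE CLUSTER PAIRWISE Δ MATRICES

Agarwal et al. give two estimators for the cluster Delta matrices. The first uses one fixed representative of each cluster, and its error bound has a term that does not vanish with more data (their Theorem 4.7). The second removes this term in the Dawid–Skene model, under nondegeneracy assumptions. It uses tensor decomposition and $\tilde O(Kn^7/\varepsilon_2^2)$ reports (their Lemma 4.11 and Theorem 4.16).

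The second estimator draws fresh random representatives for each task (their Lemma 4.13). We borrow this device and use it to estimate the Delta matrices directly. Let $e_i$ be the $i$th standard basis vector of $\mathbb R^n$.

> **ALGORITHM 2: Learning Δ by Averaging**
>
> **Require:** A clustering $G_1,\dots,G_K$ and a number of rounds $N$.
>
> In each round, independently:
>
> 1. Take two fresh tasks $b,b'$.
> 2. Independently for each $s$, draw a uniformly random ordered pair $(p_s,q_s)$ of distinct members of $G_s$. If $G_s$ is a singleton, let $p_s=q_s$ be its member.
> 3. Collect the report of each $p_s$ on $b$, and the reports of each $q_s$ on $b$ and $b'$.
> 4. For each $(s,t)$, set $X_{s,t}=e_i(e_j-e_k)^\top$, where $(i,j,k)=(r^{p_s}_b,r^{q_t}_b,r^{q_t}_{b'})$.
>
> **Return** $\overline\Delta_{G_s,G_t}$, the mean of $X_{s,t}$ over the $N$ rounds.

We use the inequality of Hoeffding [1963]: the mean of $N$ independent random variables in $[-1,1]$ exceeds its expectation by more than $x>0$ with probability at most $e^{-Nx^2/2}$. Combining it with a union bound over sets is a standard way to control $L_1$ error; see Devroye and Lugosi [2001].

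**Theorem 4.1.** *Fix any clustering, $\varepsilon_2>0$, and $\delta\in(0,1)$, and let*

$$N=\left\lceil 8\varepsilon_2^{-2}\left(n^2\ln2+\ln(K^2/\delta)\right)\right\rceil .$$

*Algorithm 2 collects at most $3KN$ reports. If they are truthful, then with probability at least $1-\delta$ we have $\|\overline\Delta_{G_s,G_t}-\Delta_{G_s,G_t}\|_1\le\varepsilon_2$ for all $(s,t)$.*

*Proof.* Each round uses at most three reports per cluster. Given $(p_s,q_t)$, the matrix $X_{s,t}$ has mean $\Delta_{p_s,q_t}$ by (1). The pair $(p_s,q_t)$ is uniform over pairs of distinct agents in $G_s\times G_t$, so $\mathbb E X_{s,t}=\Delta_{G_s,G_t}$.

Let $Z_{s,t}=\overline\Delta_{G_s,G_t}-\Delta_{G_s,G_t}$. For each fixed $T\in\{0,1\}^{n\times n}$ we have $\langle X_{s,t},T\rangle\in[-1,1]$, and hence

$$\Pr\big[\langle Z_{s,t},T\rangle>\varepsilon_2/2\big]\le e^{-N\varepsilon_2^2/8}\le\frac{\delta}{2^{n^2}K^2}.$$

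With probability at least $1-\delta$, none of these events occurs for any $s,t,T$. The entries of $X_{s,t}$ sum to zero, and so do those of $Z_{s,t}$. Therefore $\|Z_{s,t}\|_1=2\langle Z_{s,t},\mathrm{Sign}(Z_{s,t})\rangle\le\varepsilon_2$. □

**Discussion.** Suppose that the clustering is $\varepsilon_1$-accurate, meaning that the first condition of Definition 3.1 holds, and that payments are made on tasks not used for learning. Then (2) holds conditionally on the learning data. With probability at least $1-\delta$, truthful learning reports produce $(\varepsilon_1,\varepsilon_2)$-accurate inputs, and Theorem 3.3 applies. Misreports during learning only substitute other scoring matrices, which Theorem 3.4 covers.

Singleton clusters are allowed. They give $\varepsilon_1=0$ with $O\big(\ell(n^2+\log(\ell/\delta))/\varepsilon_2^2\big)$ reports. So when all agents can be given the same tasks, a nearly linear number of reports suffices without any clustering.

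Algorithm 2 prescribes its own task assignment, with up to two members of each cluster on a shared task. It does not recover confusion matrices, which CAHU does not use. We do not revisit the separate problem of finding a clustering from reports.

## 5 CONCLUSION

The incentive guarantee for CAHU follows from the fact that its scores are optimal for its estimates. One inequality bounds the gain from coordinated misreports, bounds the gain from corrupting the learned scores, and keeps the truthful payment above the zero earned without effort. The estimates themselves can be obtained by averaging. Remark 3.6 suggests a further question: which smaller classes of scoring matrices can be learned from fewer reports while still paying enough to motivate effort?
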